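\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\title{A Sharp Rollout Threshold for Identifying Partially Observed LTI Systems Without Moment Bounds on the Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the first $T$ Markov parameters of a linear system from $N$ rollouts of length $T$, started at rest and driven by i.i.d.\ inputs in $\R^m$. Kanakeri and Mitra treat this problem under finite-variance noise and a fourth moment on the input, and ask whether that moment is needed. We assume only that the input is anti-concentrated, and find a sharp threshold. Let $m$ be fixed, let the system order be unrestricted, and let $N=m\ln T+\alpha\sqrt{m\ln T}$. As $T\to\infty$, the highest confidence at which any finite error bound holds uniformly over such inputs converges to $\Phi(\alpha)$, where $\Phi$ is the standard normal distribution function. The lower bound holds for every estimator, and uses Gaussian inputs multiplied by large random gains. Least squares attains the threshold, although with an error bound of size $e^{O(T\ln^2T)}$. For fixed anti-concentration parameters, $O(m\ln T\ln(mT))$ rollouts per bucket give the boosted estimator of Kanakeri and Mitra its $\sqrt{\ln(1/\delta)/N}$ rate with no moment assumption on the input.
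\end{abstract}

\section{Introduction}
Finite-sample guarantees in system identification rest on two facts: the noise averages out, and the input excites every direction of the parameter space. Large noise is an obvious threat to the first. Large inputs seem only to help the second, since in ordinary regression, multiplying the regressors by gains of at least one can only increase the Gram matrix. One may therefore suspect that moment bounds on the input are an artifact of the analysis. Our \textbf{goal} is \emph{to determine when such bounds can be dropped.}

We work with the partially observed linear time-invariant (LTI) model
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
\end{equation}
and estimate $G=[\,D\ \ CB\ \ \cdots\ \ CA^{T-2}B\,]$ from independent rollouts. Kanakeri and Mitra \cite{KM} split the rollouts into buckets, run ordinary least squares (OLS) in each, and return the geometric median. For an $m$-dimensional input, their bucket size is of order $(mT)^2$ times the kurtosis of the input. They ask for the weakest condition that gives persistence of excitation, and leave open whether a fourth moment is necessary \cite[Section 2.1 and Remark 2]{KM}. The answer turns out to depend on the number of rollouts.

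$\bullet$ \textbf{Lower Bound:} Fix $m$ and let $T$ grow. With at most $(1-\epsilon)m\ln T$ rollouts, amplifying a Gaussian input by suitable i.i.d.\ gains makes the worst-case error of every estimator as large as we please, with probability tending to one. The systems have order $T-1$, and the noise is Gaussian.

$\bullet$ \textbf{Sharp Threshold:} No anti-concentrated input law is worse, even at the second order. At $N=m\ln T+\alpha\sqrt{m\ln T}$, both our upper and our lower bound give the limiting confidence $\Phi(\alpha)$ for the existence of a finite error bound (Theorem~\ref{thm:main}).

$\bullet$ \textbf{Boosting Without Moments:} For all $m$ and $T$, and fixed anti-concentration parameters, $O(m\ln(2T)\ln(2mT))$ rollouts give the level of excitation expected from Gaussian inputs (Theorem~\ref{thm:full}). The algorithm of \cite{KM} therefore needs no input moment (Corollary~\ref{cor:boost}).

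\textbf{Related Work.} The closest work is \cite{KM}. For Gaussian inputs and noise in the same experiment, \cite{ZL} and \cite{He} require $N\gtrsim mT$. The many-trajectory theory of \cite{Tu} uses a small-ball condition and second moments, and its main bound needs as many trajectories as regressor coordinates, here $mT$. Heavy-tailed results for a single trajectory assume four moments \cite{Bakshi} or more than two \cite{YS}.

For matrices with independent rows, the small-ball method \cite{KoM} bounds the least singular value without concentration. Tikhomirov \cite{Tik} showed that for tall matrices with i.i.d.\ entries, anti-concentration alone suffices at every fixed aspect ratio above one. Our design matrix is a stack of triangular Toeplitz matrices with aspect ratio $N/m$. Theorem~\ref{thm:main} shows that the analogue of his theorem fails here unless this ratio is at least about $\ln T$.

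Our proofs borrow several classical ideas. The normal limit comes from the mechanism behind R\'enyi's theorem on records \cite{Renyi}. The selection procedure is a form of Gaussian elimination with pivoting. In place of covariances we use regularized $M$-functionals of scatter in the spirit of Maronna \cite{Mar}; see also \cite{DV}.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A \emph{slab} is a set $\{v:|\phi^\top v|\le w\}$ with $\phi\neq0$. The constants $c_1,c_2,\dots$ are universal.

\section{Problem Formulation}
In \eqref{eq:sys}, let $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^p$.

\textbf{Assumption 1.} As in \cite{KM}, $x_0=0$, and $\{u_t\},\{w_t\},\{v_t\}$ are independent i.i.d.\ sequences. The noises have mean zero and covariances $\sigma_w^2I_n$ and $\sigma_v^2I_p$.

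\textbf{Assumption 2.} For given $\sigma>0$ and $\beta\in(0,1)$, the input law belongs to the class $\mc P$ defined by
\[
\Prob(|a^\top u-c|\ge\sigma)\ge\beta\qquad\text{for all unit } a\in\R^m\text{ and all }c\in\R .
\]
By the Paley--Zygmund inequality, the inputs of \cite{KM} satisfy this condition, with $\beta$ depending on $m$ and the kurtosis. So do inputs with no finite moment.

\subsection{Data collection}
We observe $N$ independent rollouts $(u_t^{(i)},y_t^{(i)})_{0\le t<T}$. Let $U^{(i)}\in\R^{mT\times T}$ have block $(k,t)$ equal to $u^{(i)}_{t-k}$ for $k\le t$, and zero otherwise. Put $U=[\,U^{(1)}\cdots U^{(N)}\,]$. The outputs satisfy
\[
Y=GU+FW+V,\qquad F=[\,0\ \ C\ \ CA\ \cdots\ CA^{T-2}\,],
\]
where $W$ is built from the process noise as $U$ is from the input, and $V$ lists the measurement noise. The OLS estimator is $YU^\dagger$. We measure the noise level by $\bar\sigma^2=p(\sigma_v^2+T\sigma_w^2\|F\|^2)$.

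\begin{problem}[\textbf{Moment-free identification}]
Determine
\[
\mathsf C(N,T)=\sup_{r<\infty}\ \inf_{\text{input law in }\mc P}\ \sup_{\hat G}\ \inf_{\text{system, noise}}\ \Prob\big(\|\hat G-G\|\le r\bar\sigma/\sigma\big),
\]
where the last infimum allows any order $n$ and any noise obeying Assumption 1.
\end{problem}

Two features of this problem deserve comment.
\begin{enumerate}
\item The radius $r$ may depend on $N,T,m,\beta$ in any way, and the estimator may know the input law. If $\mathsf C(N,T)$ is small, then every high-probability guarantee must involve the upper tail of the input.
\item For inputs with a density, $UU^\top$ is almost surely invertible once $N\ge m$. The obstruction below is therefore not a failure of rank.
\end{enumerate}

It is convenient to index the lags backwards. For $b=(b_0,\dots,b_{T-1})\in\R^{mT}$, with $b_j=0$ for $j\ge T$, define
\begin{equation}\label{eq:X}
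(Xb)_{i,s}=\sum_{t=0}^{T-1}\langle u_t^{(i)},b_{s+t}\rangle,\qquad 1\le i\le N,\quad 0\le s<T .
\end{equation}
Then $X^\top X$ is $UU^\top$ with its blocks in reverse order.

\section{Hard Inputs and a Rollout Selection Procedure}\label{sec:con}
By rescaling, we take $\sigma=1$ in all constructions and proofs. We write $\Lambda=\lceil\ln N\rceil$.

\subsection{The hard inputs}
For $R>1$, let $P_R$ be the law of
\[
u=\rho g,\qquad g\sim\mc N(0,I_m),\qquad \rho=R^{3^J},\qquad J\text{ uniform on }\{1,\dots,(NT)^3\},
\]
with $g$ and $J$ independent. This law is centered and isotropic, has all moments, and lies in $\mc P$ for large $R$.

To see why it is hard, take $m=1$. Suppose the largest input occurs at time $t$. It reveals the first $T-t$ Markov parameters almost exactly, but it uses up the last $T-t$ outputs of its rollout. Among these is the only output of that rollout that depends on the last Markov parameter. The largest input before time $t$ then costs another rollout, and so on. About one rollout is lost per record, and there are about $\ln T$ records.

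\subsection{Selecting rollouts}
For a general law in $\mc P$, we certify excitation by the following procedure, which is used only in the analysis. It relies on ellipsoids $\mc B_\eta$, constructed in Lemma~\ref{lem:ell}, that contain $u$ with probability at least $1-2m\eta$.

We maintain a basis $a_1,\dots,a_m$ of $\R^m$, initially arbitrary, and integer \emph{clocks} $h_1,\dots,h_m$, initially $T$. At the start of round $l$, let $H_l=h_k$ be a largest clock. There are $\nu_l=N-l+1$ unused rollouts, and their inputs at times less than $H_l$ form the \emph{pool}.

\textbf{Step 1: Pivoting.} Let $\phi_l^\top v$ be the coefficient of $a_k$ in the expansion of $v$. The \emph{pivot} is the input $u_t^{(i)}$ in the pool that maximizes $|\phi_l^\top u|$. Ties are broken by i.i.d.\ uniform labels attached to the inputs. Mark rollout $i$ as used. Starting from $\mc C_0=\R^m$, set
\[
\mc C_l=\mc C_{l-1}\cap\{v:|\phi_l^\top v|\le|\phi_l^\top u_t^{(i)}|\}.
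\]

\textbf{Step 2: Screening.} Set the \emph{delay} to $\Delta=0$ if $t=0$ and $H_l\le N$, and to $\Delta=\lceil H_l/N\rceil$ otherwise. Thus $s+\Delta\ge\max(1,H_l/N)$ for all $s\ne t$. The rollout \emph{passes} if $\phi_l^\top u_t^{(i)}\ne0$ and
\begin{equation}\label{eq:screen}
u_s^{(i)}\in\mc B_{\eta_{l,s}},\quad \eta_{l,s}=\frac{\Lambda^4}{\nu_l(s+\Delta)},\qquad\text{for all } s<H_l,\ s\ne t .
\end{equation}

\textbf{Step 3: Updating.} If the rollout passes and $t+\Delta<H_l$, the round is \emph{accepted}, and $(a_k,h_k)$ becomes $(u_t^{(i)},t+\Delta)$. Otherwise the basis and the clocks are unchanged.

The procedure stops, and \emph{succeeds}, when all clocks are zero. It runs for at most $N-\Lambda^6$ rounds. A delay amounts to ignoring the last $\Delta$ outputs of the rollout. It slows the clocks only slightly, and it makes the screening easy to pass.

\section{Finite Sample Analysis}
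In Theorem~\ref{thm:main} and its lemmas, $m$, $\beta$ and $\alpha\in\R$ are fixed, $T\to\infty$, and
\[
N=\big\lfloor m\ln T+\alpha\sqrt{m\ln T}\big\rfloor .
\]
All $O(\cdot)$ and $o(\cdot)$ terms depend only on $m,\beta,\alpha$. In particular, they are uniform over $\mc P$.

\begin{theorem}[\textbf{Sharp threshold}]\label{thm:main}
Under Assumptions 1 and 2, $\mathsf C(N,T)\to\Phi(\alpha)$. More precisely, there is a sequence $\varepsilon_T\to0$ with the following properties.
\begin{enumerate}
\item[(a)] Given $r>0$, let the input law be $P_R$, with $R$ large enough in terms of $r$ and $T$. For every estimator there is a system with $p=1$, $n=T-1$, nilpotent $A$, $\|F\|^2=T-1$ and standard Gaussian noise such that
\[
\Prob(\|\hat G-G\|\le r)\le\Phi(\alpha)+\varepsilon_T .
\]
\item[(b)] For every input law in $\mc P$ and every system, OLS satisfies
\[
\Prob\big(\|\hat G-G\|\le e^{O(T\ln^2T)}\,\bar\sigma/\sigma\big)\ge\Phi(\alpha)-\varepsilon_T .
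\]
\end{enumerate}
\end{theorem}

Since $\mathsf C$ is nondecreasing in $N$, it tends to $0$ for $N\le(1-\epsilon)m\ln T$ and to $1$ for $N\ge(1+\epsilon)m\ln T$. The radius in (b) serves only to locate the threshold. One more logarithmic factor in $N$ gives a useful radius.

\begin{theorem}[\textbf{Full excitation without moments}]\label{thm:full}
Let $m,T\ge1$ and $\delta\in(0,1)$, and let the inputs be i.i.d.\ with a law in $\mc P$. If $N\ge c_1m(\ln(2T)+1/\beta)\ln(2mT/\delta)$, then with probability at least $1-\delta$,
\[
UU^\top\succeq c_2\beta\sigma^2N\,\mathrm{diag}(T,T-1,\dots,1)\otimes I_m .
\]
\end{theorem}

\textbf{Remark 1. (Is a moment necessary?):} If the input has a known moment bound of any positive order, a number of rollouts independent of $T$ gives a finite guarantee. Indeed, Theorem~\ref{thm:full} with $T=1$ bounds $\sum_iu_0^{(i)}u_0^{(i)\top}$ from below, and Markov's inequality bounds all inputs from above. Solving \eqref{eq:X} successively for $b_{T-1},\dots,b_0$ then bounds $\lambda_{\min}(UU^\top)$ from below. So the fourth moment has no special role, but some control of the tail is indispensable precisely below the threshold $m\ln T$.

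\medskip
Theorem~\ref{thm:main} rests on three lemmas. They and Theorem~\ref{thm:full} are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[\textbf{Loss of excitation}]\label{lem:hard}
Couple the laws $P_R$ by using the same $g$'s and $J$'s. With probability at least $1-\Phi(\alpha)-o(1)$, we have $\lambda_{\min}(UU^\top)\to0$ as $R\to\infty$.
\end{lemma}

\begin{lemma}[\textbf{Selection}]\label{lem:select}
With probability at least $\Phi(\alpha)-o(1)$, the procedure succeeds and its rounds satisfy
\begin{equation}\label{eq:reg}
H_{l+\Lambda^2}\le H_l/2,\qquad P(\R^m\setminus\mc C_l)\le\frac{4\Lambda^3}{\nu_lH_l},
\end{equation}
where $P$ is the input law.
\end{lemma}

\begin{lemma}[\textbf{Certificate}]\label{lem:cert}
For large $T$, on the event of Lemma~\ref{lem:select}, $\lambda_{\min}(UU^\top)\ge e^{-O(T\ln^2T)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $C=e_1^\top$, and let $A$ be the shift with $CA^k=e_{k+1}^\top$. Then $F$ is fixed, while $G$ consists of $D$ and the rows of $B$ and is arbitrary. Draw $G$ from $\mc N(0,R^2I)$, and reveal $W$ to the estimator. The posterior of $G$ is Gaussian with covariance $(R^{-2}I+UU^\top)^{-1}$. Project onto a least eigenvector of $UU^\top$ and bound the Gaussian density by its maximum. This gives
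\[
\Prob(\|\hat G-G\|\le r)\le\E\min\Big\{1,\ r\sqrt{R^{-2}+\lambda_{\min}(UU^\top)}\Big\}.
\]
By Lemma~\ref{lem:hard} and bounded convergence, the limit superior of the right side as $R\to\infty$ is at most $\Phi(\alpha)+o(1)$. The left side is an average over $G$, so some $G$ obeys the same bound.

(b) Convolution with a row of $F$ has norm at most $\sqrt T\|F\|$. Hence each row of $FW+V$ has covariance at most $(\bar\sigma^2/p)I$. When $UU^\top$ is invertible, it follows that
\begin{equation}\label{eq:ols}
\E\big[\|\hat G-G\|_F^2\mid U\big]\le\bar\sigma^2\,\mathrm{tr}\big((UU^\top)^{-1}\big).
\end{equation}
Now use Lemmas~\ref{lem:select} and~\ref{lem:cert}, and Markov's inequality at level $1/T$.
\end{proof}

\begin{corollary}[\textbf{Boosting}]\label{cor:boost}
Suppose Assumptions 1 and 2 hold and $\delta\le1/2$. Split $N=MK$ rollouts into $K=\lceil32\ln(1/\delta)\rceil$ buckets of size $M\ge c_3m(\ln(2T)+1/\beta)\ln(2mT)$. With probability at least $1-\delta$, the Frobenius geometric median $\hat G$ of the $K$ OLS estimates satisfies
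\[
\|\hat G-G\|_F\le c_4\,\frac{\sigma_v+\sqrt T\sigma_w\|F\|}{\sigma\sqrt\beta}\sqrt{\frac{pm\ln(2T)\ln(1/\delta)}{N}} .
\]
\end{corollary}

\begin{proof}
We follow the boosting argument of \cite{KM}. By Theorem~\ref{thm:full}, \eqref{eq:ols} and Markov's inequality, each bucket has Frobenius error above $r=c_5\bar\sigma\sqrt{m\ln(2T)/(\beta\sigma^2M)}$ with probability at most $1/8$. By \cite[Lemma 2.1]{Min}, if the geometric median is farther than $3r/(2\sqrt2)$ from $G$, then more than $K/4$ estimates are farther than $r$ from $G$. Hoeffding's inequality bounds the probability of this by $e^{-K/32}\le\delta$.
\end{proof}

\textbf{Remark 2. (Comparison with previous work):} The estimator is exactly that of \cite{KM}. For fixed $\beta$, the bucket size falls from $(mT)^2$ times the kurtosis to order $m\ln(2T)\ln(2mT)$. The factor multiplying $\sigma_v$ falls from $p\sqrt m\,T^{3/2}$ to $\sqrt{pm\ln(2T)}$.

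\section{Conclusion and Future Work}
For fixed $m$ and systems of unrestricted order, moment bounds on the input can be discarded above $m\ln T$ rollouts and cannot be discarded below. The transition is Gaussian, with width $\sqrt{m\ln T}$.

We have not determined the best radius between this threshold and the sample size of Theorem~\ref{thm:full}. In particular, we do not know whether $O(m\ln T)$ rollouts give full excitation for every law in $\mc P$. Our hard law also depends on $T$ and $r$, and has an enormous dynamic range. It would be useful to know the exact error for a fixed power-law input.

\appendix
\section{Preliminary results}
By Assumption 2 with $\sigma=1$, a slab of probability greater than $1-\beta$ contains the unit ball.

\begin{lemma}[\textbf{Ellipsoids without moments}]\label{lem:ell}
(i) For any random $u\in\R^m$, any $\Sigma'\succ0$ and any $\eta>0$, there is $\Sigma\succeq\Sigma'$ such that, with $q=u^\top\Sigma^{-1}u$,
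\[
\Sigma=\Sigma'+\frac1\eta\,\E\frac{uu^\top}{1+q},\qquad \E\min(1,q)\le2m\eta .
\]
(ii) Suppose Assumption 2 holds with $\sigma=1$, and take $\Sigma'=I$ and $\eta<\beta$. Then $\mc B_\eta=\{v:v^\top\Sigma^{-1}v\le1\}$ has probability at least $1-2m\eta$. Moreover, $\mc B_\eta\subset2\eta^{-1/2}\mc S$ for every slab $\mc S$ of probability at least $1-\eta/2$.
\end{lemma}

\begin{proof}
(i) The right side of the equation is a continuous, order-preserving function of $\Sigma$. Its value at $rI$ is $\Sigma'+(r/\eta)\E[uu^\top/(r+\|u\|^2)]$. By dominated convergence, this is at most $rI$ for large $r$. The iterates starting from $\Sigma'$ therefore increase to a fixed point. Multiplying the equation by $\Sigma^{-1}$ and taking traces gives $\E[q/(1+q)]\le m\eta$.

(ii) The first claim follows from (i). The slab contains the unit ball, so $\mc S=\{|\phi^\top v|\le1\}$ with $\|\phi\|\le1$. Use $(\phi^\top u)^2\le1$ on $\mc S$ and $(\phi^\top u)^2\le q\,\phi^\top\Sigma\phi$ off $\mc S$. This gives $\phi^\top\Sigma\phi\le1+1/\eta+\phi^\top\Sigma\phi/2$, so $\phi^\top\Sigma\phi\le4/\eta$.
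\end{proof}

\begin{lemma}[\textbf{Halving}]\label{lem:half}
Consider $m$ nonincreasing clocks and at most $N$ rounds. Let $H_l\ge1$ be the largest clock just before round $l$. Suppose each round, given the past, lowers a largest clock to at most $H_l/2$ with probability at least $1/4$. Then with probability $1-o(1)$, every $\Lambda^2$ consecutive rounds at least halve the largest clock. If this property holds for the rounds before round $l$, then
\begin{equation}\label{eq:geo}
\sum_{j\le l}1/H_j\le2\Lambda^2/H_l .
\end{equation}
\end{lemma}

\begin{proof}
Except with probability $N(3/4)^{\lfloor\Lambda^2/m\rfloor}=o(1)$, every $\Lambda^2$ consecutive rounds contain $m$ rounds of the stated kind. Let $H$ be the largest clock before such a stretch. If some clock exceeded $H/2$ afterwards, each of the $m$ rounds would have taken a different clock from above $H/2$ to at most $H/2$. This is a contradiction. Summing a geometric series gives \eqref{eq:geo}.
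\end{proof}

We track the potential $\Psi=\sum_k\ln(1+h_k)$, which starts at $m\ln(1+T)$. Let $\omega_1,\dots,\omega_N$ be i.i.d.\ uniform on $(0,1)$, and let $\xi_l=-\ln\omega_l$. With probability $1-o(1)$, all $\omega_l$ lie in $[N^{-2},1-N^{-2}]$. The $\xi_l$ have mean and variance one, so the central limit theorem gives
\begin{equation}\label{eq:clt}
\Prob\Big(\sum_{l\le N-o(\sqrt N)}\xi_l\ge m\ln(1+T)+o(\sqrt N)\Big)\to\Phi(\alpha).
\end{equation}

\section{Proofs of Lemmas \ref{lem:hard}--\ref{lem:cert} and Theorem \ref{thm:full}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:hard}}
The gains $\rho_{it}$ are distinct with probability at least $1-1/(NT)$, and we condition on this. Their order is then uniformly random and independent of the $g_{it}$.

\emph{An elimination process.} Start with clocks $h_1=\dots=h_m=T$ and offsets $d_1=\dots=d_N=0$. Write $h=\max_kh_k$, and call $(i,t)$ \emph{live} if $d_i+t<h$. Visit the pairs $(i,t)$ in decreasing order of gain. If the visited pair is live, make a \emph{move}: simultaneously replace a largest clock by $d_i+t$ and the offset $d_i$ by $h-t$.

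Clocks decrease and offsets increase, so the live set only shrinks. No pair is live after its visit. Each move therefore takes the live pair of largest gain, and given the earlier moves, this pair is uniform on the live set.

\emph{A positive final clock forces $\lambda_{\min}\to0$.} For a linear map $Z$, let $\mathsf s(Z)=\min_{\|b\|=1}\|Zb\|$. Suppose $\ker Z\ne\{0\}$, and let $\Pi$ project onto the orthogonal complement of the range of $Z$. For any $Z'$,
\begin{equation}\label{eq:elim}
\mathsf s(\rho Z+Z')\le\mathsf s(\Pi Z'|_{\ker Z})+\|Z'\|^2\|Z^\dagger\|/\rho .
\end{equation}
Indeed, for a unit $b\in\ker Z$, the vector $b-\rho^{-1}Z^\dagger Z'b$ has norm at least one, and its image is $\Pi Z'b-\rho^{-1}Z'Z^\dagger Z'b$.

Write $X=\sum\rho_{it}Z_{it}$, where $(Z_{it}b)_{i,s}=\langle g_{it},b_{s+t}\rangle$ and the other coordinates vanish. We remove the terms in decreasing order of gain, using \eqref{eq:elim}. We claim that at each stage the domain is $\bigoplus_j\mc V_j$, with $\mc V_j\subset\R^m$ of dimension $\#\{k:h_k>j\}$, and that the remaining coordinates are the $(i,s)$ with $s\ge d_i$.

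This holds initially. If $(i,t)$ is not live, the restriction of $Z_{it}$ is zero and the term is dropped. If it is live, then almost surely $g_{it}$ is orthogonal to no nonzero $\mc V_j$, because these spaces depend only on pairs visited earlier. The range of the restriction is then spanned by the coordinates $(i,s)$ with $d_i\le s<h-t$. Its kernel is obtained by replacing $\mc V_j$ with $\mc V_j\cap g_{it}^\perp$ for $d_i+t\le j<h$. This is exactly the move, which proves the claim.

All gains after $\rho$ are at most $\rho^{1/3}$, and $\rho\ge R^3$. Each error term in \eqref{eq:elim} is thus at most $1/R$ times a finite random variable that does not depend on $R$. If a clock is positive at the end, we are left with the zero map on a nonzero domain. Hence $\mathsf s(X)\to0$ as $R\to\infty$.

\emph{The probability that all clocks reach zero.} Call a move \emph{fresh} if $d_i=0$, and \emph{repeated} otherwise. There are at most $N$ fresh moves. A repeated move leaves a positive clock, so if all clocks reach zero, the last move is fresh.

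Regard the fresh moves as rounds. In round $l$, the time $t$ is uniform on $\{0,\dots,H_l-1\}$, so we may write $t=\lfloor H_l\omega_l\rfloor$. Lemma~\ref{lem:half} applies. Round $l$ lowers $\Psi$ by
\[
\ln\frac{1+H_l}{1+t}\le\xi_l+\frac1{H_l}.
\]
By \eqref{eq:geo}, with probability $1-o(1)$ the fresh moves lower $\Psi$ by at most $\sum_{l\le N}\xi_l+2\Lambda^2$ in total.

Also with probability $1-o(1)$, the rollout of each round $l$ receives an offset $d_i\ge H_l(1-\omega_l)\ge H_l/N^2$. After $3\Lambda^3$ more rounds we have $h\le8^{-\Lambda}H_l\le d_i$, so this rollout has no live pair. On these events, at most $3\Lambda^3$ used rollouts have live pairs at any moment.

At any moment when this last bound holds and $\nu\ge1$ rollouts are unused, a repeated move is at most $3\Lambda^3/\nu$ times as likely as a fresh one. There is at most one fresh move for each $\nu$. The expected number of repeated moves at such moments is therefore at most $\sum_{\nu\le N}3\Lambda^3/\nu=O(\Lambda^4)$.

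Given its rollout, a repeated move sets the clock to a uniform element of $\{d_i,\dots,h-1\}$. This is stochastically larger than in a fresh move, so the expected drop in $\Psi$ is at most $2$. By Markov's inequality, with probability $1-o(1)$ the repeated moves before the last fresh move lower $\Psi$ by at most $\Lambda^5$.

Outside an event of probability $o(1)$, all clocks can therefore reach zero only if $\sum_{l\le N}\xi_l\ge m\ln(1+T)-2\Lambda^5$. Now apply \eqref{eq:clt}. \qed

\subsection{Proof of Lemma \ref{lem:select}}
\emph{The law of the pool.} Let $\mc D_l$ be the set of labeled points that would lose to the pivot in each of the rounds $1,\dots,l$. Let $\pi_l$ be its probability, so that $P(\mc C_l)\ge\pi_l$. The pools are nested. Given the position and value of the maximum of an i.i.d.\ sample, the other points are i.i.d.\ conditioned to be smaller. By induction, given the earlier rounds, the pool of round $l$ is i.i.d.\ from the labeled law conditioned on $\mc D_{l-1}$. Three facts follow.
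\begin{itemize}
\item The pivot time is $t=\lfloor H_l\omega_l\rfloor$, with $\omega_l$ uniform and independent of the past.
\item The ratio $\pi_l/\pi_{l-1}$ is a maximum of $\nu_lH_l$ uniforms. It equals $\exp(-\zeta_l/(\nu_lH_l))$, with $\zeta_l$ standard exponential and independent of $\omega_l$ and the past.
\item Given the pivot, the other inputs in the pool are i.i.d.\ conditioned on $\mc D_l$.
\end{itemize}

Abandon the procedure as soon as some $\zeta_l$ exceeds $2\Lambda$, or some $\Lambda^2$ consecutive rounds fail to halve the largest clock. If round $l$ is executed and $\zeta_l\le2\Lambda$, then \eqref{eq:geo} gives
\[
1-\pi_l\le\sum_{j\le l}\frac{\zeta_j}{\nu_jH_j}\le\frac{4\Lambda^3}{\nu_lH_l}.
\]
So \eqref{eq:reg} holds unless we abandon. Since $\nu_l>\Lambda^6$, we also get $\pi_l>\max(1/2,1-\beta)$ for large $T$. In particular, $\phi_l$ does not vanish at the pivot.

\emph{Most rounds are good.} Call a round \emph{good} if $\zeta_l\le2\Lambda$ and the rollout passes. Note that $\eta_{l,s}\le\Lambda^{-2}<\beta$ for large $T$. By Lemma~\ref{lem:ell}, given the past and $\omega_l$, round $l$ fails to be good with probability at most
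\[
N^{-2}+\sum_{s<H_l,\,s\ne t}4m\eta_{l,s}=O(\Lambda^5/\nu_l)=o(1).
\]
Here we used that the sum of $1/(s+\Delta)$ over these $s$ is $O(\Lambda)$, by the choice of $\Delta$.

At least a third of the values of $t$ satisfy $t+\Delta\le H_l/2$. For $H_l\le N$ there are $\max(1,\lfloor H_l/2\rfloor)$ such values, and for $H_l>N$ we have $\Delta\le2H_l/N$. Lemma~\ref{lem:half} therefore applies. Since also $\Prob(\max_l\zeta_l>2\Lambda)\le1/N$, we abandon with probability $o(1)$.

\emph{Counting rounds.} A good round sets the clock to $\min(H_l,t+\Delta)$. It thus lowers $\Psi$ by at least
\[
-\ln(\omega_l+\theta_l)\ge\xi_l-\theta_l/\omega_l,\qquad\theta_l=1/N+2/H_l .
\]
No round raises $\Psi$. Let $f_l$ be the positive part of $\xi_l$ minus the drop of $\Psi$ in round $l$. Given the past,
\[
\E\big[f_l\one\{\omega_l\ge N^{-2}\}\big]\le2\Lambda\big(\theta_l+O(\Lambda^5/\nu_l)\big).
\]
By \eqref{eq:geo}, $\sum_l\theta_l\le1+4\Lambda^2$ over the executed rounds, so these bounds sum to $O(\Lambda^7)$. Hence $\sum_lf_l\le\Lambda^8$ with probability $1-o(1)$.

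Outside an event of probability $o(1)$, failure therefore implies $\sum_{l\le N-\Lambda^6}\xi_l<m\ln(1+T)+\Lambda^8$. By \eqref{eq:clt}, this has probability $1-\Phi(\alpha)+o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:cert}}
\emph{Bounded coordinates.} We claim that after round $l$, each $v\in\mc C_l$ has an expansion $v=\sum_jv_ja_j$ with $|v_j|\le2^l$ whenever $h_j<T$. This is vacuous for $l=0$, and a round that is not accepted preserves it. In an accepted round, the pivot $\sum_j\gamma_ja_j$ and the point $v$ both lie in $\mc C_{l-1}$, and $|v_k|\le|\gamma_k|\neq0$. The new coordinates of $v$ are $v_k/\gamma_k$ and $v_j-\gamma_jv_k/\gamma_k$ for $j\neq k$. The claim follows.

\emph{A triangular system.} Fix $b$. For an accepted round $l$ with pivot $u_t^{(i)}$ and delay $\Delta$, set $z_{l,r}=\langle u_t^{(i)},b_{t+\Delta+r}\rangle$ for $r\ge0$. This vanishes for $r\ge T$. By \eqref{eq:X},
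\begin{equation}\label{eq:tri}
|z_{l,r}|\le\|Xb\|+\sum_{s\ne t}\big|\langle u_s^{(i)},b_{s+\Delta+r}\rangle\big| .
\end{equation}
If a pair $(a_k,h_k)$ was installed in round $j$ and $h_k\le s+\Delta$, then
\[
\langle a_k,b_{s+\Delta+r}\rangle=z_{j,r'},\qquad r'=r+s+\Delta-h_k .
\]
We expand each $u_s^{(i)}$ in a basis made of such pairs.

If $s\ge H_l$, let $l'<l$ be the last round with $H_{l'}>s$. Then $u_s^{(i)}$ was in the pool of round $l'$, so it lies in $\mc C_{l'}$. After that round, all clocks are at most $s<T$. The corresponding term in \eqref{eq:tri} is a combination of $m$ values $z_{j,r'}$ with $j<l$ and $r'\ge r$. Its coefficients are at most $2^N$ in size.

If $s<H_l$ and $s\ne t$, put $\bar s=\min(H_l,s+\Delta)$. Then $\bar s\ge\max(1,H_l/N)$ and $\bar s\ge(s+\Delta)/2$. Let $l'\ge l$ be the last round with $H_{l'}\ge\bar s$. Since the procedure succeeds, all clocks are less than $\bar s$ after round $l'$. The first part of \eqref{eq:reg} gives $l'-l<2\Lambda^3$, so $\nu_{l'}\ge\nu_l/2$. For large $T$, the second part gives
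\[
P(\R^m\setminus\mc C_{l'})\le\frac{16\Lambda^3}{\nu_l(s+\Delta)}\le\frac{\eta_{l,s}}2 .
\]
Apply Lemma~\ref{lem:ell}(ii) to each slab defining $\mc C_{l'}$. By \eqref{eq:screen} and $\eta_{l,s}\ge1/(2NT)$, we get $u_s^{(i)}\in3\sqrt{NT}\,\mc C_{l'}$. The corresponding term is a combination of $m$ values $z_{j,r'}$ with $r'>r$. Its coefficients are at most $3\sqrt{NT}\,2^N$ in size.

Order the pairs $(l,r)$ with $r<T$ by decreasing $r$, and then by increasing $l$. There are at most $NT$ of them, and in both cases only earlier pairs or vanishing values occur. By induction,
\[
\max_{l,r}|z_{l,r}|\le\big(1+3mT\sqrt{NT}\,2^N\big)^{NT}\|Xb\|=e^{O(T\ln^2T)}\|Xb\| .
\]
After the last round, all clocks are zero. The final set $\mc C_l$ has probability greater than $1-\beta$, so it contains the unit ball. Hence $\|b_j\|\le m2^N\max_{l,r}|z_{l,r}|$ for every $j$, which proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:full}}
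Let $X_i$ be the part of $X$ that belongs to rollout $i$. Since $X_1^\top X_1+X_2^\top X_2\succeq\frac12(X_1-X_2)^\top(X_1-X_2)$, we may subtract rollouts in pairs at the cost of constants. We can thus assume that $u$ is symmetric and that $\Prob(|a^\top u|\ge1)\ge\beta$ for all unit $a$.

\emph{Normalization.} Put $L=\lfloor\log_2(T+1)\rfloor$, $\gamma=1/(16m(L+1/\beta))$ and $t_l=2^{l+1}-2$. Let $\Sigma_{-1}=I$. For $l\ge0$, obtain $\Sigma_l$ from Lemma~\ref{lem:ell}(i) with $\Sigma'=\Sigma_{l-1}$ and $\eta=\gamma2^{-l}$. With $q_l(u)=u^\top\Sigma_l^{-1}u$,
\begin{equation}\label{eq:tel}
2^l\,\E\frac{uu^\top}{1+q_l(u)}=\gamma(\Sigma_l-\Sigma_{l-1}).
\end{equation}
Restricting to $q_l\le1$ shows that the left side is at least $2^{l-1}(\beta-2m\gamma)I\succeq2^{l-2}\beta I$. Set $\Gamma_j=\Sigma_l$ for $t_l\le j<t_{l+1}$, and $\Gamma=\mathrm{diag}(\Gamma_0,\dots,\Gamma_{T-1})$. The $\Gamma_j$ are nondecreasing, and
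\begin{equation}\label{eq:Gam}
\Gamma_j\succeq2I,\qquad\gamma\Gamma_j\succeq\beta(j+1)I/16 .
\end{equation}

For one rollout, write $\hat X=X_1\Gamma^{-1/2}=\sum_tP_t$, where $(P_tb)_s=u_t^\top\Gamma_{s+t}^{-1/2}b_{s+t}$. The $P_t$ are independent and symmetric in law. The matrix $P_t^\top P_t$ is block diagonal, with blocks $\Gamma_j^{-1/2}u_tu_t^\top\Gamma_j^{-1/2}$ for $j\ge t$, and $\|P_t\|^2=u_t^\top\Gamma_t^{-1}u_t$. Define
\[
\chi_t=\one\{\|P_t\|>1\},\quad \bar P_t=(1-\chi_t)P_t,\quad S=\sum_t\bar P_t,\quad S_t=S-\bar P_t,\quad \Xi=\sum_t\E\bar P_t^\top\bar P_t .
\]
The interval $[t_l,t_{l+1})$ contains $2^{l+1}$ times, and $L$ such intervals cover all $t<T$. Lemma~\ref{lem:ell}(i) therefore gives $\sum_t\E\min(1,\|P_t\|^2)\le4m\gamma L\le1/4$. Using also $\one\{q\le1\}\le2/(1+q)$ and summing \eqref{eq:tel}, we obtain
\begin{equation}\label{eq:three}
\sum_t\E\chi_t\le\tfrac14,\qquad\sum_t\E\bar P_t\bar P_t^\top\preceq\tfrac14I,\qquad\Xi\preceq4\gamma I\preceq\tfrac18I .
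\end{equation}

For $t_{l-1}<t\le t_l$, let $\Pi_t$ project onto the coordinates $s\ge t_l-t$, and put $\tilde P_t=\Pi_tP_t/\sqrt{1+q_l(u_t)}$. This matrix involves only blocks $j\ge t_l$, so $\|\tilde P_t\|\le1$. By \eqref{eq:tel} and \eqref{eq:Gam},
\begin{equation}\label{eq:mean}
\sum_t\E\tilde P_t^\top\tilde P_t=\gamma(I-\Gamma^{-1})\succeq\gamma I/2 .
\end{equation}

\emph{A minorant for one rollout.} Large inputs may carry most of \eqref{eq:mean}, so we cannot discard them. Instead we keep the rollouts that have one large input, and filter the rest of such a rollout. Let $\Omega$ be the event that all $\chi_s$ vanish, and $\Omega_t$ the event that only $\chi_t$ equals one. Put $O_t=\Pi_tS_t$ and $Q_t=(I+O_tO_t^\top)^{-1}$. Define
\[
Z=\one_\Omega\,S^\top S+\sum_t\one_{\Omega_t}\Big(\tfrac12\tilde P_t^\top Q_t\tilde P_t-O_t^\top Q_tO_t\Big).
\]
On $\Omega$ we have $\hat X=S$, and on $\Omega_t$ we have $\hat X=P_t+S_t$. In the second case, apply the contraction $Q_t^{1/2}\Pi_t/\sqrt{1+q_l(u_t)}$ and the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$. This shows that $\hat X^\top\hat X\succeq Z$. Moreover, $O_t^\top Q_tO_t$ is at most both $I$ and $S_t^\top S_t$. In particular, $Z\succeq-I$.

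\emph{Mean.} By symmetry, independence and \eqref{eq:three},
\[
\E\one_\Omega S^\top S\succeq\tfrac34\Xi,\qquad\sum_t\E\chi_tS_t^\top S_t\preceq\tfrac14\Xi .
\]
The matrix $Q_t\prod_{s\ne t}(1-\chi_s)$ is independent of $u_t$. Since $Q_t\succeq I-O_tO_t^\top$, its mean is at least $\frac34I-\frac14I$. Finally, $(1-\chi_t)\tilde P_t^\top\tilde P_t\preceq\bar P_t^\top\bar P_t$. Together with \eqref{eq:mean}, these facts give
\[
\E Z\succeq\tfrac12\Xi+\tfrac14\sum_t\E\chi_t\tilde P_t^\top\tilde P_t\succeq\tfrac14\sum_t\E\tilde P_t^\top\tilde P_t\succeq\gamma I/8 .
\]

\emph{Variance.} By symmetry, $\|\bar P_t\|\le1$ and \eqref{eq:three},
\begin{align*}
\E(S^\top S)^2&=\E\Big(\sum_t\bar P_t^\top\bar P_t\Big)^2+\sum_{s<t}\E\big(\bar P_s^\top\bar P_t+\bar P_t^\top\bar P_s\big)^2\\
&\preceq\Xi^2+\Xi+2\sum_{s\ne t}\E\bar P_s^\top\bar P_t\bar P_t^\top\bar P_s\preceq2\Xi .
\end{align*}
The events in the definition of $Z$ are disjoint, so
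\[
\E Z^2\preceq2\Xi+\sum_t\E\chi_t\big(\tfrac12\tilde P_t^\top\tilde P_t+2S_t^\top S_t\big)\preceq11\gamma I .
\]
In particular, $\|\E Z\|\le1$, and hence $\E Z-Z\preceq2I$.

\emph{Concentration.} We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. For independent, centered, symmetric $d\times d$ matrices $Y_i\preceq\kappa I$ with $\|\sum_i\E Y_i^2\|\le v$, it states that
\[
\Prob\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge\tau\Big)\le d\exp\Big(-\frac{\tau^2/2}{v+\kappa\tau/3}\Big).
\]
Let $Z_i$ be the minorant for rollout $i$. Take $Y_i=\E Z_i-Z_i$, $\kappa=2$, $v=11\gamma N$ and $\tau=N\gamma/16$. Then $\sum_iZ_i\succeq N\gamma I/16$, except with probability $mTe^{-N\gamma/6000}$, which is at most $\delta$ when $c_1$ is large enough. On this event, \eqref{eq:Gam} gives
\[
X^\top X\succeq\frac{N\gamma}{16}\,\Gamma\succeq\frac{\beta N}{256}\,\mathrm{diag}(1,\dots,T)\otimes I_m .
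\]
Reversing the order of the blocks completes the proof. \qed

\end{document}
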